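\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\hs}{\hat s}

\begin{document}

\title{The Limits of Information Criteria That Select Both the Model Class and the Number of Series Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how sensitive a consistent information criterion can be when it selects both a semiparametric model class and the number of power series terms. The regressors have a density bounded above and away from zero on a cube, and the errors are homoskedastic and sub-Gaussian. Suppose that $m$ terms approximate the regression function with error $O(m^{-\alpha})$, $\alpha>7/4$, and that the density has smoothness $\delta$. Let $d_*$ be the largest dimension of a nonparametric component in a restricted class. The supremum of the exponents $\rho$ for which a consistent penalized least squares criterion can detect polynomial signals of size $n^{-\rho}$ is $\min\{1/2,\,2(\alpha+\delta/d_*)/(4\alpha+1)\}$. The lower bound allows any penalty that depends on the regressors and the unrestricted residual variance. The LM-BIC criterion of Korolev (2018) needs more smoothness when it also selects the number of terms. For some designs of smoothness $d_*/2$, it is inconsistent for every admissible penalty sequence, even with Gaussian errors and an analytic regression function. This threshold is sharp when nested classes differ in dimension by at least a fixed factor.
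\end{abstract}

\section{Introduction}

This paper asks how well an information criterion can choose among parametric, partially linear, additive, and nonparametric regressions when it must also choose the length of the series expansions. It proves a lower bound that applies to penalties of any shape, and it constructs a criterion that attains the exponent in this bound.

Korolev (2018) shows that his LM-BIC criterion and his upward testing (UT) procedure select the most parsimonious correct class. In his theorems the number of terms per variable is a deterministic sequence. He leaves the choice of this number, and of the penalty, to future work. The obvious proposal is to minimize one criterion over both the class and the number of terms. A smooth departure from a class would then cost only a few parameters, so one might hope to detect it at nearly the parametric rate.

The difficulty can be seen in the model $Y=h(X_1)+\beta X_2+\varepsilon$. A criterion leaves out a block of $m$ terms of $h$ when the block improves the fit by less than it costs. If the regressors are dependent, a term such as $X_2^2$ is correlated with the omitted block. A larger class can then recover part of that fit for the price of a few parameters. For a design density of smoothness $\delta$, the recovered fraction can be of order $m^{-2\delta}$.

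A BIC type criterion with penalty $\kappa_n$ per parameter omits blocks whose fit is as large as $\kappa_nm$, which suggests a threshold at $\delta=1/2$. A better criterion omits less. However, no consistent criterion can react to a gain much smaller than $\sqrt m$, the order of the standard deviation of the fit produced by noise. This suggests a threshold at $\delta=1/4$.

I prove that both thresholds are real. The setting has power series, homoskedastic sub-Gaussian errors, and a design density bounded above and away from zero. The counterexamples use Gaussian errors. With $\alpha>7/4$, $\delta$, and $d_*$ as in the abstract, define
\begin{equation}\label{rhostar}
\rho^*=\min\left\{\frac12,\ \frac{2(\alpha+\delta/d_*)}{4\alpha+1}\right\}.
\end{equation}
Theorem~\ref{lower} shows that no consistent penalized least squares criterion detects all polynomial signals of size $n^{-\rho}$ when $\rho>\rho^*$, even if the design is known. Theorem~\ref{upper} attains every $\rho<\rho^*$ without knowledge of $\alpha$ or $\delta$. Nearly parametric sensitivity is therefore available to such criteria exactly when $\delta\ge d_*/4$.

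Theorem~\ref{lmbic} gives a sharp summability condition for LM-BIC at $\delta=d_*/2$; its sufficiency part assumes that nested classes have well separated dimensions. When the condition fails, neither a larger penalty nor a smoother regression function restores consistency. Theorem~\ref{ut} shows that UT can fail even for analytic designs. These failures concern a data-driven number of terms and do not contradict the results in Korolev (2018).

Huang and Yang (2004), Xue and Yang (2006), and Lian (2014) prove consistency of the BIC in additive and additive coefficient models with a deterministic number of knots. Lian also raises the data-driven choice as an open problem. The closest positive result that I know is Bunea (2004), who tailors a penalty to select the linear covariates of a partially linear model together with the sieve. Zhang, Liu, and Yang (2026) obtain risk bounds for the joint selection of additive components and their bases. I am not aware of an earlier lower bound of the form \eqref{rhostar}. Yang (2005) shows that consistent selection conflicts with minimax optimal risk. In contrast, the failures below occur at a fixed regression function, and avoiding them costs a power of $n$.

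Several ingredients are known. The transmission of approximation bias to the coefficients of correlated regressors is studied by Rice (1986) and Donald and Newey (1994), and it motivates the double selection method of Belloni, Chernozhukov, and Hansen (2014). Guerre and Lavergne (2005) penalize a centered fit by its standard deviation in order to test parametric models; related penalties appear in Birg\'e and Massart (2007). The scale $\sqrt m$ and the exponent $2\alpha/(4\alpha+1)$, which is the limit of \eqref{rhostar} as $\delta\to0$, come from minimax testing (Ingster and Suslina, 2003).

Section~\ref{setup} defines the selection problem. Section~\ref{general} states the lower bound and the matching upper bound. Sections~\ref{seclm} and~\ref{secut} treat LM-BIC and UT. Section~\ref{example} works out an example with two regressors, and Section~\ref{conclusion} discusses what remains open. All proofs are in the appendix.

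\section{Setup and Definitions}\label{setup}

\subsection{Classes of Models}

The data are $n$ independent copies of $(Y,X)$, where $Y=g(X)+\varepsilon$, $E[\varepsilon|X]=0$, and $E[g(X)^2]<\infty$. Let $\mu$ denote the uniform probability measure on a cube $[-1,1]^d$ of any dimension. Assumptions~\ref{a1}--\ref{a3} are maintained throughout.

\begin{assumption}\label{a1}
$X\in[-1,1]^d$ has a density $f$ with respect to $\mu$, and $0<f_-\le f\le f_+<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
$E[\varepsilon^2|X]=\sigma^2>0$, and $E[e^{t\varepsilon}|X]\le e^{Ct^2}$ for some $C$ and all real $t$.
\end{assumption}

By \emph{Gaussian errors} I mean that $\varepsilon\sim N(0,\sigma^2)$ independently of $X$. The norm and inner product of $L^2(f\,d\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

A class $c$ is described by a set $I_c\subset\mathbb N_0^d$ of exponents. This set is a finite union of boxes $J_1\times\dots\times J_d$, where each $J_i$ is $\{0\}$, $\{0,1\}$, or $\mathbb N_0$. Thus in each component of the model a variable is absent, linear, or unrestricted. Let $H_c$ be the closed span of the monomials $x^\nu$, $\nu\in I_c$, and let $d_c$ be the largest number of unrestricted variables in a box. The class is \emph{parametric} if $d_c=0$. The class with $I_c=\mathbb N_0^d$ is called $\NP$. All other classes are \emph{semiparametric}; they include partially linear, additive, and varying coefficient models. Classes are ordered by inclusion.

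\begin{assumption}\label{a3}
The menu $\mathcal C$ of classes is closed under intersection. It contains a parametric class, a semiparametric class, and $\NP$.
\end{assumption}

Every $g$ then has a smallest correct class $c(g)\in\mathcal C$. Put $d_*=\max\{d_c:c\in\mathcal C,\ c\ne\NP\}$.

\subsection{Series Methods}

For $a\ge3$, the \emph{series form} $s=(c,a)$ is the space $V_s=V_{c,a}$ spanned by the $x^\nu$ with $\nu\in I_c$ and $\max_i\nu_i<a$. Its dimension $m_s=m_c(a)$ is a polynomial in $a$ of degree $d_c$. Since $a\ge3$, the space determines the class. A parametric class has only one form, which is counted once. Let $\Pi_s$ and $\Pi_c$ be the orthogonal projections onto $V_s$ and $H_c$ in $L^2(f\,d\mu)$.

Smoothness is measured by approximation rates. Let
\[
\mathcal G(\alpha)=\{g:\ \|g-\Pi_{c(g),a}\,g\|=O(m_{c(g)}(a)^{-\alpha})\text{ as }a\to\infty\}.
\]
This is the mean square version of Assumption 4 in Korolev (2018). Let $E_N(f)$ be the uniform distance from $f$ to the polynomials of degree at most $N$ in each variable. Let $\mathcal F(\delta)$ be the set of densities that satisfy Assumption~\ref{a1} and $E_N(f)=O(N^{-\delta})$. By Jackson's theorem, it contains the positive densities that are H\"older of order $\delta$.

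\subsection{Model Selection Problem}

The candidates are $\mathcal S_n=\{(c,a):c\in\mathcal C,\ 3\le a\le A_c\}$. The caps $A_c$ are deterministic, tend to infinity with $n$, and satisfy $A_c\ge A_{c'}$ when $c\subset c'$. For parametric classes the cap plays no role. The unrestricted space $V_*$ is the sum of all candidate spaces, and its dimension $k$ is at most $n/2$. Write $\RSS_s$ and $\RSS_*$ for the least squares residual sums of squares.

A procedure selects $\hs=(\hat c,\hat a)\in\mathcal S_n$, with ties broken by a fixed rule. It is \emph{consistent at $g$} if $\Pr_g(\hat c=c(g))\to1$. It has \emph{resolution $n^{-\rho}$} if, for every fixed polynomial $q$,
\[
\Pr\nolimits_{g=n^{-\rho}q}\,(q\in V_{\hs})\to1.
\]
Resolution measures how small a simple signal can be and still enter the selected model.

\subsection{Model Selection Criteria}

An \emph{information criterion} minimizes
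\begin{equation}\label{ic}
\RSS_s+\pen_n(s;X_1,\dots,X_n,\RSS_*).
\end{equation}
The penalty is any measurable function with values in $(-\infty,+\infty]$ that is finite for the smallest class. It may be tailored to $f$, $\sigma^2$, and $\alpha$. This covers Mallows' $C_p$ and the corresponding versions of the BIC and the Hannan--Quinn criterion. It also covers class-specific penalties and, through infinite penalties, any number of terms fixed in advance.

The \emph{square-root criterion} with parameter $\rho\in(0,1/2)$ minimizes
\begin{equation}\label{src}
\RSS_s+\hat\sigma^2(m_s+p_s),\qquad
p_s=m_c(3)\left(\sqrt{m_s}\,\log n+\frac{n^{1-2\rho}}{\log n}\right),
\end{equation}
where $s=(c,a)$ and $\hat\sigma^2=\RSS_*/(n-k)$. For $d_c\ge1$, its cap $A_c$ is the least $a\ge3$ with $m_c(a)\ge n^{1/4}/\log n$. The term $m_s$ removes the average fit of noise, and the square root follows Guerre and Lavergne (2005). The factor $m_c(3)$ is a weight that increases strictly with the class.

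For LM-BIC and UT all caps equal a common $A$, so that $V_*=V_{\NP,A}$ is a candidate and $k=A^d$. The LM-BIC criterion of Korolev (2018), minimized here over $\mathcal S_n$, is
\[
MSC(s)=\frac{\xi_s-r_s\kappa_n}{\sqrt{2r_s}},\qquad
\xi_s=n\,\frac{\RSS_s-\RSS_*}{\RSS_s},\qquad r_s=k-m_s,
\]
with $MSC(s)=0$ when $r_s=0$. It is not of the form \eqref{ic} and is analyzed separately.

\section{Asymptotic Theory for Information Criteria}\label{general}

The first result is the lower bound.

\begin{theorem}\label{lower}
For every $\delta>0$ there is a density $f\in\mathcal F(\delta)$, with uniform marginals and $1/2\le f\le3/2$, for which the following holds under Gaussian errors. Let $\alpha>7/4$ and $\rho>\rho^*$. If an information criterion is consistent at $g=0$ and has resolution $n^{-\rho}$, then there is a fixed $g\in\mathcal G(\alpha)$ with
\[
\liminf_{n\to\infty}\Pr\nolimits_g(\hat c=c(g))=0.
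\]
\end{theorem}

The exponent cannot be lowered.

\begin{theorem}\label{upper}
The square-root criterion with parameter $\rho\in(0,1/2)$ has resolution $n^{-\rho}$. If $\alpha>7/4$, $\delta>0$, $f\in\mathcal F(\delta)$, and $\rho<\rho^*$, it is consistent at every $g\in\mathcal G(\alpha)$.
\end{theorem}

When $\delta<d_*/4$, a consistent criterion must therefore ignore some simple signals that are polynomially larger than $n^{-1/2}$. No redesign of the penalty avoids this.

\begin{remark}
Theorem~\ref{lower} concerns rules that minimize one penalized fit over $\mathcal S_n$. It is not a bound for all statistical procedures. The failures in this and the following theorems occur along a subsequence of sample sizes. The proofs show that they occur for a generic regression function, in the sense of Baire category.
\end{remark}

\section{Asymptotic Theory for LM-BIC}\label{seclm}

The next assumption collects tuning conditions from Korolev (2018). For power series, $k^4/n\to0$ corresponds to his condition (3.2).

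\begin{assumption}\label{a4}
$A\to\infty$, $k^4/n\to0$, $\kappa_n\to\infty$, and $\kappa_nk/n\to0$.
\end{assumption}

Call the menu \emph{separated} if $\inf_{a\ge3}m_{c'}(a)/m_c(a)>1$ whenever $c\subsetneq c'$. For a positive result the cap must also be large enough for $g$:
\begin{equation}\label{cap}
n\|g-\Pi_{c(g),A}\,g\|^2=o\big(\kappa_n m_{c(g)}(A)\big).
\end{equation}

\begin{theorem}\label{lmbic}
Suppose that Assumption~\ref{a4} holds. Let $c_0\in\mathcal C$ be semiparametric and put $d_0=d_{c_0}$.
\begin{enumerate}[(a)]
\item Suppose that the menu is separated and
\begin{equation}\label{bern}
\sum_j2^{jd_0/2}E_{2^j}(f)<\infty.
\end{equation}
Then LM-BIC is consistent at every $g$ that satisfies $c(g)=c_0$ and \eqref{cap}.
\item Suppose that the errors are Gaussian and that some polynomial $v$ satisfies
\begin{equation}\label{div}
\sum_j2^{jd_0/2}\|(\Pi_{c_0}-\Pi_{c_0,2^j})v\|=\infty.
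\end{equation}
Then for every positive sequence $(\tau_b)_{b\ge3}$ there is a fixed $g$ with $c(g)=c_0$ such that
\[
\inf_{h\in V_{c_0,b}}\|g-h\|_\infty\le\tau_b\ \text{ for all }b,
\qquad\liminf_{n\to\infty}\Pr\nolimits_g(\hat c=c_0)=0.
\]
\item For every sequence $\omega_j\downarrow0$ with $\sum_j2^{jd_0/2}\omega_j=\infty$, some density with uniform marginals, $1/2\le f\le3/2$, and $E_{2^j}(f)=O(\omega_j)$ satisfies \eqref{div}.
\end{enumerate}
\end{theorem}

If $\tau_b$ decreases fast enough, the function in (b) is entire, satisfies \eqref{cap}, and has every polynomial approximation rate. Hence \eqref{bern} is the weakest possible condition on the decay of $E_N(f)$. It has the same form as Bernstein's condition for absolute convergence of Fourier series. In Theorem~\ref{upper}, a smoother regression function or a larger class penalty compensates for a rough design. For LM-BIC, neither a smoother $g$ nor a larger $\kappa_n$ does.

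\section{Upward Testing Procedure}\label{secut}

Let $t_s=(\xi_s-r_s)/\sqrt{2r_s}$, with $t_s=0$ when $r_s=0$. Applied to $\mathcal S_n$, the UT procedure selects a form of least dimension among those with $t_s\le\gamma_n$.

\begin{theorem}\label{ut}
Suppose that the errors are Gaussian, $A\to\infty$, $k^4/n\to0$, $\gamma_n\to\infty$, and $\gamma_n\sqrt k/n\to0$. Let $c_0\in\mathcal C$ be semiparametric. If $\Pi_{c_0}v$ is not a polynomial for some polynomial $v$, then the conclusion of Theorem~\ref{lmbic}(b) holds for UT. There are entire densities with this property.
\end{theorem}

Thus LM-BIC and UT, which are both consistent with a deterministic number of terms, behave very differently once they choose that number.

\section{An Example with Two Regressors}\label{example}

Take $d=2$ and the five classes in the simulations of Korolev (2018), without the treatment dummy. These are the linear class, the two partially linear classes, the additive class, and $\NP$. Their dimensions are $3$, $a+1$, $a+1$, $2a-1$, and $a^2$, so the menu is separated.

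Let $\varphi_\ell$ be the Legendre polynomials, orthonormal under $\mu$. Consider
\begin{equation}\label{rankone}
f(x_1,x_2)=1+\psi(x_1)\varphi_2(x_2),\qquad \int\psi\,d\mu=0,\quad|\psi|\le1/5.
\end{equation}
Both regressors are uniform, and $\psi$ determines the conditional variance of $X_2$ given $X_1$. Let $R_b(\psi)$ be the $L^2(\mu)$ distance from $\psi$ to the polynomials of degree less than $b$. In this family, consistency can be characterized design by design.

\begin{theorem}\label{two}
Consider this menu with design \eqref{rankone} and Gaussian errors, and let LM-BIC satisfy Assumption~\ref{a4}.
\begin{enumerate}[(a)]
\item LM-BIC is consistent at every $g$ satisfying \eqref{cap} if and only if $\sum_j2^{j/2}R_{2^j}(\psi)<\infty$.
\item Let $\psi(x_1)=\operatorname{sign}(x_1)/5$. Then LM-BIC is inconsistent at some entire, partially linear $g$. For every $\rho\in(0,1/2)$ and $\alpha>7/4$, the square-root criterion is consistent on $\mathcal G(\alpha)$.
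\end{enumerate}
\end{theorem}

A single jump in the distribution of one regressor given the other is thus enough to break LM-BIC, and the square-root criterion repairs the failure.

\section{Conclusion}\label{conclusion}

When one criterion selects both the class and the number of series terms, the smoothness of the design limits what it can do. For $\alpha>7/4$, the best resolution exponent of a consistent information criterion is \eqref{rhostar}. It reaches $1/2$ at design smoothness $d_*/4$, whereas LM-BIC can be inconsistent at smoothness $d_*/2$. I have not determined what happens at $\rho=\rho^*<1/2$ or for $\alpha\le7/4$. Splines, heteroskedastic errors, and downward testing are also left open.

\appendix
\section{Proofs}

I identify a function with its vector of sample values when applying the Euclidean norm $|\cdot|$ or the sample projection $P_s$ onto $V_s$. Almost surely, $P_s$ has rank $m_s$. Constants $C$ do not depend on $n$ or $s$, and ``w.p.a.\ 1'' means with probability approaching one. All $o_p$ terms are uniform over series forms.

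When a class $c_0$ is fixed, I abbreviate $\Pi=\Pi_{c_0}$, $d_0=d_{c_0}$, and $A=A_{c_0}$. The symbols $V_b$, $\Pi_b$, $P_b$, and $m(b)$ refer to the form $(c_0,b)$. Define
\[
e_c(a,b)=\sup\{\|(\Pi-\Pi_b)v\|:\ v\in V_{c,a},\ \|v\|\le1\}.
\]
By duality, $\|\Pi_{c,a}z\|\le e_c(a,b)\|z\|$ for every $z\in H_{c_0}$ orthogonal to $V_b$.

Each $I_c$ is closed under lowering exponents. Hence every class and form is spanned by the products $\varphi_\nu=\prod_i\varphi_{\nu_i}(x_i)$ with the same indices. In particular, a polynomial is at a distance bounded away from zero from all forms that do not contain it.

I use three facts about Legendre polynomials (Szeg\H o, 1975, Chapters 7 and 8). First, $\|\varphi_\ell\|_\infty^2=2\ell+1$. Second, $(1-t^2)^{1/4}|\varphi_\ell(t)|\le2$. Third, $\varphi_\ell^2\,d\mu$ converges weakly to the arcsine law.

\subsection{Comparing Series Forms}

\begin{lemma}\label{gram}
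Let $V$ be a sum of series forms with dimension $k$, where $k^4/n\to0$. Let $h\in L^2$ possibly depend on $n$. There is $\eta_n=o_p(k^{-1/2})$ such that, w.p.a.\ 1,
\[
\big|\,|P_Uu|-\sqrt n\|\Pi_Uu\|\,\big|\le\eta_n\sqrt n\|u\|
\]
for all subspaces $U\subset V$ and all $u\in V+\operatorname{span}(h)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be an orthonormal basis of $V$, and extend it to an orthonormal basis $\tilde\Phi$ of $V+\operatorname{span}(h)$. The sum of $\prod_i(2\nu_i+1)$ over a finite box at the origin is the square of its cardinality. The index set of $V$ is a union of boundedly many such boxes, so $|\Phi(x)|^2\le Ck^2$. The sample mean of $\Phi\tilde\Phi'$ therefore has mean squared Frobenius error at most $Ck^2(k+1)/n$. It follows that
\[
|v'u/n-\langle v,u\rangle|\le O_p\big(\sqrt{k^3/n}\big)\|v\|\|u\|
\]
uniformly over $v\in V$ and $u\in V+\operatorname{span}(h)$. Apply this to the numerator and the denominator of $|P_Uu|=\sup_{v\in U}v'u/|v|$.
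\end{proof}

The next two lemmas cover two criteria at once. For LM-BIC, Assumption~\ref{a4} holds and I set $p_s=\kappa_nm_s$. For the square-root criterion, $p_s$ is given by \eqref{src}. The regression function is either fixed, or equal to $h+t_nu$ for fixed polynomials $h,u$ and $t_n\to0$. For the square-root criterion, a fixed $g$ is assumed to lie in $\mathcal G(\alpha)$ with $\alpha>7/4$. Put
\[
F_s=\RSS_s+\sigma^2m_s,\qquad B_{st}=|(P_t-P_s)g|.
\]

\begin{lemma}\label{noise}
Uniformly over $s,t\in\mathcal S_n$ such that $V_s\subset V_t$ or $g\in V_t$,
\[
F_s-F_t=(1+o_p(1))B_{st}^2+o_p(p_s+p_t).
\]
\end{lemma}

\begin{proof}
In both cases,
\[
F_s-F_t=B_{st}^2+2\varepsilon'(P_t-P_s)g+(\varepsilon'P_t\varepsilon-\sigma^2m_t)-(\varepsilon'P_s\varepsilon-\sigma^2m_s).
\]
Condition on the regressors and let $m=\max(m_s,m_t)$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) gives
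\[
\Pr(|\varepsilon'P_s\varepsilon-\sigma^2m_s|>x)\le2\exp\{-C^{-1}\min(x^2/m_s,x)\}.
\]
Combine it with the sub-Gaussian bound for the linear term. For $L\ge1$,
\[
|F_s-F_t-B_{st}^2|\le L\sqrt{\log(2m)}\,(\sqrt m+B_{st})
\]
outside an event of probability at most $6(2m)^{-L/C}$. At most $Cm$ pairs have a given $m$, so the inequality holds for all pairs with $L=O_p(1)$. For both criteria, $\max_s\sqrt{m_s\log(2m_s)}/p_s\to0$, and the claim follows.
\end{proof}

\begin{lemma}\label{compare}
There is $C_0\ge1$, depending only on $\sigma^2$ and $\lim\|g\|$, such that w.p.a.\ 1, for all $s\in\mathcal S_n$,
\begin{equation}\label{star}
F_{\hs}-F_s\le C_0(p_s-p_{\hs})_+-C_0^{-1}(p_{\hs}-p_s)_++o_p(1).
\end{equation}
Moreover, $\|g-\Pi_{\hs}g\|=o_p(1)$.
\end{lemma}

\begin{proof}
We have $\RSS_s=|Y|^2-|P_sY|^2$ and $|P_s\varepsilon|^2\le|P_*\varepsilon|^2=O_p(k)$. Lemma~\ref{gram} then gives
\begin{equation}\label{lln}
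\RSS_s/n=\sigma^2+\|g-\Pi_sg\|^2+o_p(1).
\end{equation}

For the square-root criterion, the choice of caps gives $|(I-P_*)g|^2=O_p(\sqrt n)$. Hence $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})=o_p(1/k)$, and minimality of $\hs$ yields $F_{\hs}-F_s\le\hat\sigma^2(p_s-p_{\hs})+o_p(1)$.

For LM-BIC, let $M=MSC(\hs)\le0$. Then $\xi_s\ge\kappa_nr_s+M\sqrt{2r_s}$ for all $s$, with equality at $\hs$. For $s\ne\hs$,
\[
\xi_{\hs}-\xi_s\le(m_s-m_{\hs})\left[\kappa_n+\frac{\sqrt2M}{\sqrt{r_{\hs}}+\sqrt{r_s}}\right].
\]
Because $\xi_{\hs}\ge0$, we have $\sqrt2M\ge-\kappa_n\sqrt{r_{\hs}}$. So the bracket lies in $[0,\kappa_n]$, and it is at least $\kappa_n/2$ if $m_s<m_{\hs}$. Also,
\[
\xi_{\hs}-\xi_s=\frac{n\RSS_*}{\RSS_s\RSS_{\hs}}\,(\RSS_{\hs}-\RSS_s),
\]
and by \eqref{lln} the fraction lies between two positive constants w.p.a.\ 1. The term $\sigma^2(m_{\hs}-m_s)$ is absorbed because $\kappa_n\to\infty$. This proves \eqref{star}.

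Finally, $\max_sp_s=o(n)$. Apply \eqref{star} to the largest $\NP$ form and use \eqref{lln} to obtain the last claim.
\end{proof}

\begin{lemma}\label{key}
Use either criterion, with a separated menu in the case of LM-BIC. Let $g$ be fixed as above, let $c_0=c(g)$, and write $p(b)=p_{(c_0,b)}$ for all $b\ge3$. Suppose that $n\|g-\Pi_Ag\|^2=o(p(A))$.
\begin{enumerate}[(a)]
\item W.p.a.\ 1, $\hat c\supset c_0$. If $g$ is a polynomial, the criterion is consistent at $g$. Otherwise $\hat a\to\infty$ in probability.
\item W.p.a.\ 1, if $\hs=(c,a)$ with $c\supsetneq c_0$, there is $G\ge C^{-1}\sqrt{p_{\hs}}$ with the following property. For any integer $b_0\ge a$ with $p(b_0)\le p_{\hs}$, put $b_j=2^jb_0$ and $D_j=\sqrt n\|(\Pi_{b_{j+1}}-\Pi_{b_j})g\|$. Then
\begin{equation}\label{leak}
G\le C\sum_{j\ge0}e_c(a,b_j)D_j,\qquad D_j\le C\big(G+\sqrt{p(b_{j+1})}\big).
\end{equation}
\end{enumerate}
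\end{lemma}

\begin{proof}
Since $\|g-\Pi_{\hs}g\|=o_p(1)$, the selected class is correct w.p.a.\ 1. For the same reason, $\hat a\to\infty$ in probability unless $g$ is a polynomial.

Suppose that $\hs=(c,a)$ with $c\supsetneq c_0$, and put $G=|(P_{\hs}-P_a)g|$. The form $(c_0,a)$ is a candidate, and $p(a)/p_{\hs}$ is at most a constant less than one. Lemmas~\ref{noise} and~\ref{compare} give $G^2\ge C^{-1}p_{\hs}$. If $g$ is a polynomial, then w.p.a.\ 1 it lies in $V_{\hs}\cap H_{c_0}=V_a$, so that $G=0$. This contradiction completes (a).

For (b), put $u=g-\Pi_ag$ and $\Delta_b=(p(b)-p_{\hs})_+^{1/2}$. For $a\le b\le A$, write $F_a-F_b=(F_a-F_{\hs})+(F_{\hs}-F_b)$. The same two lemmas and $p_{\hs}\le CG^2$ give
\[
|(P_b-P_a)u|\le(1+o_p(1))G+C\Delta_b.
\]
By Lemma~\ref{gram}, the left side is at least $\sqrt n\|\Pi_bu\|-2\eta_n\sqrt n\|u\|$. Taking $b=A$ and using the assumption on $g-\Pi_Ag$, we get
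\[
\sqrt n\|u\|\le(1+o_p(1))G+C\Delta_A.
\]
Since $p(A)\le Ckp_{\hs}$, it follows that $\eta_n\sqrt n\|u\|=o_p(G)$. Therefore
\begin{equation}\label{pop}
\sqrt n\|\Pi_bu\|\le(1+o_p(1))G+C\Delta_b,\qquad
(1-o_p(1))G\le\sqrt n\|\Pi_{\hs}u\|,
\end{equation}
where the second bound uses $G\le|P_{\hs}u|$. The first bound extends to $b>A$, because $\|\Pi_bu\|\le\|u\|$ and $\Delta_b\ge\Delta_A$. It implies the stated bound on $D_j$.

Let $z\in H_{c_0}$ be orthogonal to $V_a$. Its $L^2(\mu)$ projection onto $V_{\NP,a}$ belongs to $V_a$. Comparing the two $L^2$ norms gives $\|z-\Pi_{\NP,a}z\|^2\ge(f_-/f_+)\|z\|^2$. Thus $\|\Pi_{\hs}z\|\le\vartheta\|z\|$ with $\vartheta=(1-f_-/f_+)^{1/2}<1$.

Now write $u=\Pi_{b_0}u+\sum_j(\Pi_{b_{j+1}}-\Pi_{b_j})g$. Since $\Delta_{b_0}=0$, \eqref{pop} yields
\[
(1-o_p(1))G\le\vartheta(1+o_p(1))G+\sum_je_c(a,b_j)D_j.
\]
This proves \eqref{leak}.
\end{proof}

For both criteria, $b_0=\lceil(1+\iota)a\rceil$ is admissible in Lemma~\ref{key}(b) if $\iota>0$ is a small constant and $a$ is large. I call this the \emph{standard choice}. It satisfies $b_j-a\ge C^{-1}b_j$ for all $j$.

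\subsection{Smooth and Rough Designs}

The first lemma uses a known argument for the inverse-closedness of approximately banded operators; see Gr\"ochenig and Klotz (2010).

\begin{lemma}\label{smooth}
Suppose that $\sum_j2^{j\omega}E_{2^j}(f)<\infty$ for some $\omega>0$. Then $e_c(a,b)\le e(b-a)$ for all $c$ and $b>a$, where $e$ is nonincreasing and $\sum_j2^{j\omega}e(2^j)<\infty$.
\end{lemma}

\begin{proof}
In this proof, operator norms refer to $L^2(\mu)$. Let $Q_a$ and $\Lambda$ be the $L^2(\mu)$ projections onto $V_{\NP,a}$ and $H_{c_0}$. They commute. Define
\[
\beta_N(T)=\sup_a\|(I-Q_{a+N})TQ_a\|,\qquad
[T]=\|T\|+\sum_{j\ge0}2^{j\omega}\beta_{2^j}(T).
\]
Inserting $Q_{a+N}+(I-Q_{a+N})$ between $S$ and $T$ shows that $\beta_{2N}(ST)\le\beta_N(S)\|T\|+\|S\|\beta_N(T)$. Hence
\begin{equation}\label{algebra}
[ST]\le2^\omega\big([S]\|T\|+\|S\|[T]\big).
\end{equation}
Multiplication by $f$, denoted $M_f$, has $\beta_N(M_f)\le E_N(f)$, and $\beta_N(\Lambda)=0$. So $T=\Lambda(I-M_f/f_+)\Lambda$ satisfies $[T]<\infty$ and $\|T\|\le\lambda$ for some $\lambda\in(0,1)$.

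By \eqref{algebra}, $y_\ell=[T^\ell]/\lambda^\ell$ satisfies $y_\ell\le2^\omega(y_{\lfloor\ell/2\rfloor}+y_{\lceil\ell/2\rceil})$. It grows at most polynomially, and thus $\sum_\ell[T^\ell]<\infty$. The normal equations $\Lambda M_f\Pi=\Lambda M_f$ give $\Pi=\sum_{\ell\ge0}T^\ell\Lambda M_f/f_+$. Therefore $[\Pi]<\infty$. Since $Q_b\Pi v\in V_b$, we can take $e(N)=(f_+/f_-)^{1/2}\beta_N(\Pi)$.
\end{proof}

\begin{lemma}\label{rough}
Let $c_0$ be semiparametric, and label the variables so that $H_{c_0}$ contains all square integrable functions of $x_1$. Fix $\nu\in\{0,1,2\}^d\setminus I_{c_0}$ and write $v=\varphi_\nu=\varphi_{\nu_1}(x_1)\chi(x_2,\dots,x_d)$.
\begin{enumerate}[(a)]
\item If $\int\psi\,d\mu=0$ and $|\psi\chi|\le1/2$, then $f=1+\psi(x_1)\chi$ has uniform marginals. For this design there is a nonzero polynomial $q$ of degree $\nu_1$ with $\|(\Pi-\Pi_b)v\|\ge R_b(\psi q)/\sqrt2$ for all $b$.
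\item If $\omega_j\downarrow0$, then $\psi$ can be chosen so that $E_{2^j}(f)=O(\omega_j)$ and $\|(\Pi-\Pi_{2^j})v\|\ge C^{-1}(\omega_j-\omega_{j+1})$ for large $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\chi$ is nonconstant and so has mean zero. This gives the uniform marginals. Let $w=\Pi v$, and let a bar denote integration over $x_2,\dots,x_d$ under $\mu$. Orthogonality of $v-w$ to functions of $x_1$ reads
\[
\bar w=\psi q,\qquad q=\varphi_{\nu_1}-\overline{\chi w}.
\]
If $(\ell,\nu_2,\dots,\nu_d)\in I_{c_0}$, then $\ell<\nu_1$. Hence $q$ is a nonzero polynomial of degree $\nu_1$. The bar is an $L^2(\mu)$ contraction that maps $V_b$ to polynomials of degree less than $b$. Since $f\ge1/2$, the bound follows.

(b) Let $\psi_j(t)=(1-t^2)\varphi_{2^j+4}(t)$, which has mean zero and satisfies $|\psi_j|\le2$. Take $\psi$ to be a small positive multiple of $\sum_{j\ge4}(\omega_j-\omega_{j+1})\psi_j$. Truncating the sum gives $E_{2^j}(f)=O(\omega_j)$. The Legendre expansion of $\psi_jq$ involves only degrees in $[2^j,2^j+8]$, and these ranges are disjoint. By the arcsine limit, $\int(\psi_jq)^2d\mu$ converges to a positive number. Now apply (a).
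\end{proof}

The last lemma turns failures along drifting sequences into failures at a fixed function.

\begin{lemma}\label{baire}
Let the errors be Gaussian. Let $\mathbb B$ be a Banach space, continuously embedded in $H_{c_0}$, in which the polynomials of $H_{c_0}$ form a dense subspace. Suppose that for each such polynomial $h$ there are, along a subsequence of sample sizes, functions $g_n\to h$ in $\mathbb B$ with $\Pr_{g_n}(\hat c=c_0)\to0$. Then a dense $G_\delta$ set of $g\in\mathbb B$ satisfies $c(g)=c_0$ and $\liminf_n\Pr_g(\hat c=c_0)=0$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between the sample laws at $g$ and $g'$ is $n\|g-g'\|^2/(2\sigma^2)$. So $\Pr_g(\hat c=c_0)$ is continuous in $g$ for each $n$. The set where it is below $1/N$ for some $n\ge N$ is open, and by assumption it is dense. The set where $c(g)\ne c_0$ is a finite union of proper closed subspaces. Baire's theorem completes the proof.
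\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose a semiparametric $c_0$ with $d_0=d_*$. Take $f$ and $v\in V_{\NP,3}$ from Lemma~\ref{rough}(b) with $\omega_j=2^{-j\delta}$.

If $\rho\ge1/2$, the sample law at $n^{-\rho}q$ has bounded Kullback--Leibler divergence from the law at zero. No procedure then satisfies both hypotheses. So assume $\rho^*<\rho<1/2$. By \eqref{rhostar}, we can fix $\theta<1/4$ with
\begin{equation}\label{theta}
\theta-\delta/d_*>(1/2-\rho)(2\alpha+1/2)>0.
\end{equation}
I apply Lemma~\ref{baire} to the space $\mathbb B$ of $g\in H_{c_0}$ with $m(b)^\alpha\|g-\Pi_bg\|\to0$, normed by $\|g\|+\sup_bm(b)^\alpha\|g-\Pi_bg\|$. Fix a polynomial $h\in H_{c_0}$, and let $a\ge3$ be the least integer with $h\in V_a$.

\emph{Step 1: the perturbation.} Lemma~\ref{rough}(b) gives $\|(\Pi-\Pi_K)v\|\ge C^{-1}K^{-\delta}$ for large dyadic $K$. Hence $\|(\Pi_{2K}-\Pi_K)v\|\ge C^{-1}K^{-\delta}$ for infinitely many dyadic $K$. Along these $K$, let $u$ be $(\Pi_{2K}-\Pi_K)v$ normalized to unit length, and set
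\[
M=m(K),\qquad n=\lceil M^{2\alpha+1/2}\rceil,\qquad z=M^\theta n^{-1/2}u,\qquad g_n=h+z.
\]
Then $\|z\|_{\mathbb B}\le CM^{\theta-1/4}\to0$ and $|z|=O_p(M^\theta)$. Since $v$ is bounded, $v'u/n=\langle v,u\rangle+O_p(n^{-1/2})$. So w.p.a.\ 1, every form $s$ that contains $v$ satisfies
\begin{equation}\label{gain}
|P_sz|\ge v'z/|v|\ge C^{-1}M^{\theta-\delta/d_*}.
\end{equation}

\emph{Step 2: a common penalty.} Given the regressors, the selected form is a function of $P_*Y$ and $\RSS_*$, which are independent. Under $g_n$ and for large $n$, $\RSS_*/\sigma^2$ is noncentral $\chi^2_{n-k}$ with noncentrality $\lambda\le|z|^2/\sigma^2=o_p(\sqrt n)$. The $\chi^2_{n-k-1}$ density is unimodal and bounded by $C/\sqrt n$. Conditioning on the one noncentral coordinate therefore bounds the total variation distance from the central law by $C(\lambda+\sqrt\lambda)/\sqrt n$. At a cost of $o(1)$ in probability, we may evaluate the penalty at $\RSS_*=|(I-P_*)\varepsilon|^2$.

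Denote this penalty by $\pen(s)$. Normalize it to vanish at the form of the smallest class, which I denote by $\pa$. For a function $y$, put
\[
Z_s(y)=|P_s(y+\varepsilon)|^2-\pen(s).
\]
If the regression function is $y\in V_*$, the criterion maximizes $Z_s(y)$. There are at most $Cn$ forms. So for any deterministic sequence $y$, w.p.a.\ 1,
\begin{equation}\label{expand}
\big|Z_s(y)-Z_s(0)-|P_sy|^2\big|\le C\sqrt{\log n}\,|P_sy|\quad\text{for all }s.
\end{equation}

\emph{Step 3: a larger class gains.} Apply the resolution hypothesis to $q=(x_1\cdots x_d)^{a-1}$, using the same regressors and errors. W.p.a.\ 1, the selected form is $\tilde s=(\NP,b)$ with $b\ge a$, and $Z_{\tilde s}(n^{-\rho}q)\ge Z_{\pa}(n^{-\rho}q)\ge0$. By \eqref{expand}, $Z_{\tilde s}(0)\ge-O_p(n^{1-2\rho})$. The form $\tilde s$ contains $h$ and $v$. Combining \eqref{theta}, \eqref{gain}, and \eqref{expand} gives
\begin{equation}\label{wins}
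Z_{\tilde s}(z)\to+\infty\quad\text{in probability}.
\end{equation}

\emph{Step 4: the true class does not.} Consistency at zero implies that, w.p.a.\ 1,
\begin{equation}\label{null}
\max_sZ_s(0)\le Z_{\pa}(0)=O_p(1).
\end{equation}
Write $Z_b$ for $Z_{(c_0,b)}$. Since $\alpha>7/4$, we have $M^4/n\to0$, and Lemma~\ref{gram} applies to $V_K$. As $\Pi_Kz=0$, it gives $|P_Kz|=o_p(M^{-1/4})$. By \eqref{expand} and \eqref{null}, $Z_b(z)\le Z_{\pa}(0)+o_p(1)$ for all candidates with $b\le K$.

If there are candidates with $b>K$, consider
\[
W=\max_{b>K}Z_b(0)-Z_{\pa}(0)
=|(P_K-P_{\pa})\varepsilon|^2+\max_{b>K}\big\{|(P_b-P_K)\varepsilon|^2-\pen(c_0,b)\big\}.
\]
Given the regressors, the two terms on the right are independent. The first has a density bounded by $C/\sqrt M$. Therefore
\[
\Pr(-M^{\theta+1/4}\le W\le0)\le CM^{\theta-1/4}\to0.
\]
Together with \eqref{null}, this shows that $W<-M^{\theta+1/4}$ w.p.a.\ 1. By \eqref{expand}, adding $z$ raises each $Z_b$ by at most $O_p(M^{2\theta})=o_p(M^{\theta+1/4})$. So $Z_b(z)\le Z_{\pa}(0)$ for all $b>K$, w.p.a.\ 1.

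\emph{Step 5: conclusion.} Under $g_n$, a form that contains $h$ has criterion value $|z+\varepsilon|^2-Z_s(z)$. By \eqref{wins} and Step 4, $\tilde s$ beats every $(c_0,b)$ with $b\ge a$, w.p.a.\ 1. The finitely many forms with $b<a$ omit $h$. Their residual sums of squares exceed $|z+\varepsilon|^2+C^{-1}n$ w.p.a.\ 1, and their penalties are at least $-Z_{\pa}(0)$ by \eqref{null}. They lose to $\tilde s$ as well. Thus $\Pr_{g_n}(\hat c=c_0)\to0$, and Lemma~\ref{baire} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
First let $g=n^{-\rho}q$, and fix a form $t$ that contains $q$. By Lemma~\ref{gram}, w.p.a.\ 1 every form $s$ that omits $q$ has $B_{st}^2=|(I-P_s)g|^2\ge C^{-1}n^{1-2\rho}$. If such a form were selected, Lemmas~\ref{noise} and~\ref{compare} would give
\[
C^{-1}n^{1-2\rho}\le Cp_t-(C_0^{-1}-o_p(1))p_{\hs}.
\]
This is impossible because $p_t=o(n^{1-2\rho})$. Hence the criterion has resolution $n^{-\rho}$.

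Next let $g\in\mathcal G(\alpha)$ and $c_0=c(g)$. If $d_0\ge1$, the caps and $\alpha>7/4$ give $nm(A)^{-2\alpha}=o(\sqrt{m(A)})$. So Lemma~\ref{key} applies. It settles the cases where $g$ is a polynomial or $c_0=\NP$.

In the remaining case, choose $0<\theta<\min(\delta/d_*,1/4)$ such that $\rho'=2(\alpha+\theta)/(4\alpha+1)>\rho$. Suppose that $\hs=(c,a)$ with $c\supsetneq c_0$. Make the standard choice of $b_0$ and write $m_j=m(b_j)$. Lemma~\ref{smooth} with $\omega=\theta d_0$ gives
\begin{equation}\label{edecay}
e_c(a,b_j)\le Cm_j^{-\theta}.
\end{equation}
We have $n^{1-2\rho}/\log n\le p_{\hs}\le CG^2$. Thus \eqref{leak} and $g\in\mathcal G(\alpha)$ imply
\[
D_j\le CG+C\sqrt{\log n}\,\min\{m_j^{1/4},\sqrt n\,m_j^{-\alpha}\}.
\]
The $m_j$ grow geometrically. Splitting the sum in \eqref{leak} at $m_j=n^{2/(4\alpha+1)}$ yields
\[
G\le CG\,m(a)^{-\theta}+C\sqrt{\log n}\;n^{1/2-\rho'}.
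\]
The first term is $o_p(G)$ because $\hat a\to\infty$. The second is $o(G)$ because $G\ge C^{-1}n^{1/2-\rho}/\sqrt{\log n}$. Hence $\hat c\supsetneq c_0$ has probability tending to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lmbic}]
(a) By Lemma~\ref{key}, we may assume that $g$ is not a polynomial. In \eqref{leak}, $p(b_{j+1})\le C2^{jd_0}p(b_0)\le C2^{jd_0}G^2$. So, w.p.a.\ 1, selecting $(c,a)$ with $c\supsetneq c_0$ requires
\begin{equation}\label{need}
1\le C\sum_{j\ge0}2^{jd_0/2}e_c(a,b_j).
\end{equation}
Make the standard choice of $b_0$ and apply Lemma~\ref{smooth} with $\omega=d_0/2$. The right side tends to zero as $a\to\infty$, which proves (a).

(b) Let $\mathbb B$ consist of the sums $g=\sum_{\nu\in I_{c_0}}g_\nu\varphi_\nu$ with finite norm
\[
\sum_\nu|g_\nu|\,\|\varphi_\nu\|_\infty\big/\min\big(\{1\}\cup\{\tau_b:3\le b\le\max_i\nu_i\}\big).
\]
Functions in its unit ball satisfy the required approximation bounds. It remains to verify the hypothesis of Lemma~\ref{baire}.

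Fix a polynomial $h\in H_{c_0}$, and let $a\ge3$ be the least integer with $h\in V_a$. Fix an $\NP$ form $s$ that contains $V_a$ and $v$. Let $C_0$ be the constant of Lemma~\ref{compare} for sequences converging to $h$. Put $v_j=(\Pi_{2^{j+1}}-\Pi_{2^j})v$. Since $\|(\Pi-\Pi_{2^j})v\|\le\sum_{i\ge j}\|v_i\|$, condition \eqref{div} implies $\sum_j2^{jd_0/2}\|v_j\|=\infty$. Omitting zero blocks, define
\[
u=\lambda\sum_{j=j_0}^{J}2^{jd_0/2}\,v_j/\|v_j\|,\qquad 2^{j_0}\ge a.
\]
For a small $\lambda>0$ that does not depend on $J$,
\[
\|\Pi_bu\|^2\le\lambda^2\sum_{j\ge0:\,2^j<b}2^{jd_0}\le\frac{m(b)}{2C_0}\quad\text{for all }b.
\]
On the other hand, $\langle u,v\rangle\to\infty$ as $J\to\infty$. Fix $J$ such that $\|\Pi_su\|^2>2C_0m_s$, and put $g_n=h+\sqrt{\kappa_n/n}\,u$. Then $g_n\to h$ in $\mathbb B$.

By Lemma~\ref{compare}, $h\in V_{\hs}$ w.p.a.\ 1. Suppose that $\hs=(c_0,b)$, so that $b\ge a$. Apply Lemmas~\ref{gram} and~\ref{noise} to $F_a-F_s$ and $F_a-F_{\hs}$, using $\Pi_au=0$. This gives
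\[
\frac{F_{\hs}-F_s}{\kappa_n}\ge\|\Pi_su\|^2-\left(\frac1{2C_0}+o_p(1)\right)m(b).
\]
By \eqref{star}, the left side is at most $2C_0m_s-m(b)/C_0+o_p(1)$. The two bounds are incompatible w.p.a.\ 1, so $\Pr_{g_n}(\hat c=c_0)\to0$.

(c) Summation by parts gives $\sum_j2^{jd_0/2}(\omega_j-\omega_{j+1})=\infty$. Apply Lemma~\ref{rough}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ut}]
Use the space $\mathbb B$ from the previous proof. Fix a polynomial $h\in H_{c_0}$ and an $\NP$ form $s$ that contains $h$ and $v$. Choose $K$ with $m(K)>m_s$. Since $\Pi v$ is not a polynomial, $(\Pi_{K'}-\Pi_K)v\ne0$ for some $K'>K$. Let $u$ be this function normalized to unit length. Then $\langle u,v\rangle>0$, so there is $\lambda>1$ with $\lambda(1-\|\Pi_su\|^2)<1$. Put
\[
g_n=h+\sigma\big(\lambda\gamma_n\sqrt{2k}/n\big)^{1/2}u,
\]
which converges to $h$ in $\mathbb B$.

Let $s'$ be any fixed form that contains $h$. For large $n$ and given the regressors, $(\RSS_{s'}-\RSS_*)/\sigma^2$ is noncentral $\chi^2_{r_{s'}}$ with noncentrality $\lambda\gamma_n\sqrt{2k}\,(1-\|\Pi_{s'}u\|^2+o_p(1))$. Also, $\RSS_{s'}/n=\sigma^2+O_p(n^{-1/2}+\gamma_n\sqrt k/n)$. Hence
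\[
t_{s'}/\gamma_n\to\lambda(1-\|\Pi_{s'}u\|^2)\quad\text{in probability}.
\]
For a fixed form that omits $h$, \eqref{lln} shows that $\xi_{s'}$ is of order $n$, so $t_{s'}/\gamma_n\to\infty$. Thus, w.p.a.\ 1, $s$ is accepted and every $(c_0,b)$ with $b\le K$ is rejected. The other forms of $c_0$ have larger dimension than $s$. So $\hat c\ne c_0$ w.p.a.\ 1, and Lemma~\ref{baire} applies.

For the last claim, take $\psi$ to be a small multiple of $\sin x_1$ in Lemma~\ref{rough}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
(a) Suppose that the series diverges. Apply Lemma~\ref{rough}(a) to the class $h(x_1)+\beta x_2$ with $\nu=(0,2)$. Here $q$ is a nonzero constant, so \eqref{div} holds. Theorem~\ref{lmbic}(b) gives an entire $g$ that satisfies \eqref{cap} and at which LM-BIC is inconsistent.

Suppose that the series converges. By Lemma~\ref{key}, only a semiparametric $c_0$ needs attention, and the competitor $c$ is additive or $\NP$. Let $v\in V_{c,a}$ with $\|v\|\le1$, and write $w=\Pi v=w_1(x_1)+w_2(x_2)$. If $x_2$ is unrestricted in $c_0$, the normal equation is
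\[
\int(v-w)\,d\mu(x_1)+\varphi_2(x_2)\int\psi\,(v-w)\,d\mu(x_1)=0.
\]
Since $\int\psi\,d\mu=0$, it shows that $w_2$ is a polynomial of degree at most $a+1$. If $x_1$ is unrestricted, the other normal equation shows that $w_1-\psi q$ is a polynomial of degree less than $a$, where $q=\int\varphi_2(x_2)(v-w)\,d\mu(x_2)$. A restricted component is linear. The function $q$ is a polynomial of degree less than $a$ with $\|q\|\le C$, and it is constant if $v$ is additive. Thus
\begin{equation}\label{eq}
e_c(a,b)\le C\sup_qR_b(\psi q)\quad\text{for }b\ge a+2.
\end{equation}

For additive $c$, take $b_0=\lceil3a/2\rceil$. Then $e_c(a,b_j)\le CR_{b_j}(\psi)$. For $c=\NP$, take $b_0=\lfloor a^2/2\rfloor$. Since $\|q\|_\infty\le a\|q\|$, we get $e_c(a,b_j)\le CaR_{b_j-a}(\psi)$. Both choices satisfy $m(b_0)\le m_c(a)$ for large $a$, so they are admissible. In both cases, convergence of the series gives $\sum_j2^{j/2}R_{b_j-a}(\psi)=o(b_0^{-1/2})$. The right side of \eqref{need} therefore tends to zero, and LM-BIC is consistent.

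(b) If the series in (a) converges, the Cauchy--Schwarz inequality on dyadic blocks shows that the Legendre coefficients of $\psi$ are absolutely summable. The $\varphi_\ell$ are uniformly bounded on compact subsets of $(-1,1)$, so $\psi$ has a continuous version there. The sign function has none, which proves the claim about LM-BIC.

Let $\pi_N$ be the Chebyshev partial sum of $\psi$ of degree less than $N$. After the substitution $x_1=\cos t$, it is a Fourier partial sum of a square wave. Hence $\|\psi-\pi_N\|\le CN^{-1/2}$, and $|\psi-\pi_N|\le C/N$ on $|x_1|\ge1/2$. On $|x_1|\le1/2$ we have $|q|\le C\sqrt a\,\|q\|$. It follows that $R_b(\psi q)\le C\sqrt{a/(b-a)}$, and that $R_b(\psi q)\le Cb^{-1/2}$ when $q$ is constant.

With the choices of $b_0$ in (a), \eqref{eq} now gives $e_c(a,b_j)\le Cb_j^{-1/4}$. These choices are also admissible for the square-root criterion. So \eqref{edecay} holds for every $\theta\in(0,1/4)$, and the proof of Theorem~\ref{upper} applies for every $\rho\in(0,1/2)$.
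\end{proof}

\end{document}
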